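# Bilevel knapsack interdiction with one unary capacity can be approximated within a fraction of a single item

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DeNegre's bilevel knapsack problem, in which a leader removes items under a budget and a follower then packs a knapsack with the rest. The known approximation schemes have error $\varepsilon\cdot\mathrm{OPT}$. We reduce the error to $\varepsilon p^*$, where $p^*\le\mathrm{OPT}$ is the largest profit of a single item left by an optimal leader. For fixed $\varepsilon$ our algorithm takes polynomial time whenever the leader's budget or the follower's capacity is encoded in unary; with a unary budget the problem is still $\Sigma_2^p$-hard. Some such restriction is necessary: under binary encodings, error $cp^*$ is NP-hard to achieve for every constant $c<1$. When profits equal weights, we also obtain two results under binary encodings. The first is a fully polynomial time approximation scheme for instances whose optimum is at most a fixed fraction $1-\delta$ of the follower's capacity. The second is an approximation scheme for all such instances, whatever their optimum, whose running time has exponent $2/\varepsilon+O(1)$.

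**Key words.** bilevel programming, knapsack interdiction, additive approximation scheme, Doignon's theorem, computational complexity

**AMS subject classifications.** 90C27, 90C59, 68W25

## 1. Introduction

A bilevel optimization problem is a game of two moves. A *leader* commits to a decision, and a *follower* who sees it solves an optimization problem of his own. In an *interdiction* problem the two have opposite goals: the leader spends a budget on deleting resources, so that the follower's best use of the remainder is as poor as possible.

Such problems tend to lie beyond NP, as Jeroslow [11] showed for multilevel programs. When the follower's problem is NP-hard, even the evaluation of one move of the leader is intractable. This paper asks how close to optimal play the leader can nevertheless come in polynomial time.

**Knapsack interdiction and its approximability.** In the bilevel knapsack problem of DeNegre [6], every item has a deletion cost, a profit, and a weight, and the follower solves a knapsack problem on the surviving items. Caprara, Carvalho, Lodi, and Woeginger [4] analyze the case DNeg in which profits equal weights. They prove it $\Sigma_2^p$-complete, on instances whose budget is at most the number of items, and NP-complete under unary encodings. Grüne and Wulf [10] obtain $\Sigma_2^p$-completeness with unit costs.

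The main algorithmic theorem of [4], their Theorem 5.2, is a polynomial time approximation scheme (PTAS) for DNeg with exponent $O(1/\varepsilon^3)$. Chen, Wu, and Zhang [5] give a PTAS for arbitrary profits and weights. Both schemes have error $\varepsilon\cdot\mathrm{OPT}$, which amounts to many items if the follower packs many items.

Weninger [16] lets the follower pack fractionally and derives a fast $(2+\varepsilon)$-approximation. His results also give error $(1+\varepsilon)p^*$, where $p^*$ is the largest profit that survives an optimal move; see section 3. To our knowledge, the best polynomial time guarantee so far is thus $\min\{\varepsilon\cdot\mathrm{OPT},(1+\varepsilon)p^*\}$, and under unary encodings it is $\min\{\varepsilon\cdot\mathrm{OPT},p^*\}$.

**Our contributions.** Our main result (Theorem 4.1) is an approximation scheme with error $\varepsilon p^*$, for arbitrary profits and weights. It takes polynomial time for fixed $\varepsilon$ if *either* the budget *or* the follower's capacity is encoded in unary. This covers unit costs, and it covers the hard instances in both reductions for DNeg in [4]. On $n$ items we have $p^*\le\mathrm{OPT}\le np^*$, so the error bound improves on $\varepsilon\cdot\mathrm{OPT}$ by a factor of up to $n$. Guarantees of this type were studied for load balancing by Buchem et al. [3], who call them additive approximation schemes.

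For arbitrary profits our exponent is $2^{O(1/\varepsilon)}$, which is larger than the one in [5]. For DNeg a second argument gives exponent $O(1/\varepsilon^3)$, the same order as in [4] (Theorem 4.2).

We also show that the guarantee cannot be pushed much further unless $\mathrm P=\mathrm{NP}$ (Theorem 3.1). Under binary encodings, error $cp^*$ is out of reach for every $c<1$, which matches the bound $(1+\varepsilon)p^*$. Under unary encodings, error $(p^*)^{1-\gamma}$ is out of reach for every $\gamma>0$.

Our last result (Theorem 5.1) strengthens the PTAS of [4] without any assumption on the encoding. For fixed $\delta>0$, DNeg has a *fully* polynomial time approximation scheme (FPTAS) on the instances where the leader can keep a $\delta$-fraction of the follower's knapsack empty. Lemma 5.5 of [4] covers only $\delta>1/2$. As a consequence, the exponent of the PTAS for DNeg drops to $2/\varepsilon+O(1)$.

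**Organization of this paper.** Section 2 fixes notation and recalls two tools. Section 3 proves the hardness results. Section 4 develops the additive schemes, and section 5 treats DNeg under binary encodings. Section 6 closes with an open problem.

## 2. Definitions and preliminaries

### 2.1. The problems KI and DNeg

An instance of *knapsack interdiction* (KI) consists of items $[n]=\{1,\dots,n\}$ with costs $a_i$, profits $p_i$, and weights $w_i$, together with a budget $A$ and a capacity $B$. All these numbers are nonnegative integers. We write $a(J)=\sum_{i\in J}a_i$, and likewise for other vectors.

We describe a move of the leader by the set $R$ of items that *survive* it. The set $R$ is *affordable* if $a([n]\setminus R)\le A$, and its *value* is

$$f(R)=\max\{p(J): J\subseteq R,\ w(J)\le B\}.$$

The optimum $\mathrm{OPT}$ is the least value of an affordable set. Problem DNeg is the special case with $p_i=w_i$ for all $i$. As in [4, 5, 16], an approximation algorithm outputs only the leader's move. The *error* of an affordable set $R$ is $f(R)-\mathrm{OPT}$.

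We drop all items with $p_i=0$ or $w_i>B$, and we replace each $a_i$ by $\min\{a_i,A+1\}$. We assume that the empty set is not affordable, since otherwise it is optimal. Let $\operatorname{top}(R)=\max_{i\in R}p_i$ and $p_{\max}=\operatorname{top}([n])$. Let $p^*$ be the minimum of $\operatorname{top}(R)$ over all optimal sets $R$. Then

$$1\le p^*\le p_{\max}\qquad\text{and}\qquad p^*\le\mathrm{OPT}\le np^*. \tag{1}$$

We put $V=\min\{A,B\}+2$. The notation $O^*$ hides a fixed polynomial in the binary input length.

### 2.2. Two tools from the literature

The first tool is the integer version of Helly's theorem.

**Theorem 2.1** (Doignon [7]; see also Bell [1] and Scarf [15]). *If finitely many convex subsets of $\mathbb R^K$ have no common point in $\mathbb Z^K$, then some subfamily of at most $2^K$ of them has no common point in $\mathbb Z^K$.*

The second tool concerns the *minimum knapsack problem*, which asks for a set $S$ of minimum weight $w(S)$ subject to a lower bound on $a(S)$. This problem has an FPTAS; see, for example, Pruhs and Woeginger [13].

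## 3. Hardness results for additive approximation

The following theorem marks the limits for the algorithms of section 4. By (1), it also holds with $p^*$ in place of $p_{\max}$.

**Theorem 3.1.** *Let $0<c<1$ and $0<\gamma<1$ be constants. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm for DNeg guarantees*

(a) *error at most $c\,p_{\max}$ under binary encodings, or*

(b) *error at most $p_{\max}^{1-\gamma}$ under unary encodings.*

The range of $c$ is sharp. Let $\mathrm{OPT}_F$ be the optimum of KI against a follower who may pack fractions of items. Weninger [16, Proposition 3 and Theorem 5] proves that $\mathrm{OPT}_F\le\mathrm{OPT}+p^*$. He also finds an affordable set of value at most $(1+\eta)\mathrm{OPT}_F$, in time polynomial in the input length and $1/\eta$. By (1), the choice $\eta=\varepsilon/(n+1)$ gives error at most $(1+\varepsilon)p^*$.

### 3.1. The hardness proof for binary encodings

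We reduce from the following NP-complete problem [9].

> **Problem:** EQUAL-CARDINALITY-PARTITION
>
> **Instance:** Positive integers $q_1,\dots,q_{2k}$ and $S$ with $\sum_i q_i=2S$.
>
> **Question:** Is there an index set $I$ with $|I|=k$ and $q(I)=S$?

We may assume that $c$ is rational. Let $M=\lceil 5S/(1-c)\rceil$, and consider the following instance of DNeg.

- The budget is $A=(2k-1)S$, and the capacity is $B=(k+1)M+3S-1$.
- For $i=1,\dots,2k$ there is a *number item* with $a_i=2S-q_i$ and $w_i=M+q_i$.
- There is one *guard item* with cost $A+1$ and weight $M+2S=p_{\max}$.

The guard item always survives. The number items cost $2A$ in total. Hence the move that leaves the set $I$ of number items is affordable exactly when

$$2S|I|-q(I)\ge(2k-1)S. \tag{2}$$

We claim that a move is affordable and has value below $(k+1)M$ if and only if $I$ solves the partition instance.

(Proof of if.) A solution $I$ satisfies (2), and the survivors weigh $B+1$ in total. The follower must omit one of them, so the value is at most $B+1-M=kM+3S<(k+1)M$.

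(Proof of only if.) Inequality (2) forces $|I|\ge k$. If $|I|>k$, then any $k+1$ surviving number items fit into the knapsack, and the value is at least $(k+1)M$. So $|I|=k$, and (2) gives $q(I)\le S$. If $q(I)<S$, then all $k+1$ survivors fit, and again the value is at least $(k+1)M$. Hence $q(I)=S$.

On a YES-instance, an algorithm with error $c\,p_{\max}$ returns a move of value at most

$$kM+3S+c(M+2S)<(k+1)M.$$

By the claim, this move displays a solution of the partition instance. This proves Theorem 3.1(a).

### 3.2. The hardness proof for unary encodings

Computing $\mathrm{OPT}$ for DNeg in unary encoding is NP-hard [4, Theorem 4.3]. Given such an instance, let $b=\max\{2,p_{\max}\}$ and $t=\lceil1/\gamma\rceil$. Multiply all profits, all weights, and $B$ by $b^t$. The unary length stays polynomial, and all values become multiples of $b^t$.

The permitted error is now at most $b^{(t+1)(1-\gamma)}<b^t$, so the algorithm returns an optimal set. Its value can be computed in polynomial time by dynamic programming. This proves Theorem 3.1(b).

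## 4. Additive approximation with one unary capacity

If $A$ or $B$ is encoded in unary, then $V$ is polynomially bounded. All other numbers may be encoded in binary.

**Theorem 4.1.** *For an instance of KI and $0<\varepsilon\le1$, one can compute in time $O^*\big((nV)^{2^{O(1/\varepsilon)}}\big)$ an affordable set $R'$ such that*

$$f(R')\le f(R)+\varepsilon\operatorname{top}(R)\qquad\text{for every affordable set }R.$$

*In particular, the error of $R'$ is at most $\varepsilon p^*$.*

**Theorem 4.2.** *For an instance of DNeg and $0<\delta,\eta\le1$, one can compute in time $O^*\big((nV/\eta)^{O(1/\delta^3)}\big)$ an affordable set whose error is at most $\eta p^*$ if $B-\mathrm{OPT}\ge\delta p^*$, and at most $\delta p^*$ otherwise. In particular, error $\varepsilon p^*$ is reached in time $O^*\big((nV/\varepsilon)^{O(1/\varepsilon^3)}\big)$.*

Rounding the profits to a constant number of values does not give these bounds, since the rounding errors add up over all packed items. Instead we partition the items into a constant number of *cells*. They are chosen so that the cardinality, weight, and profit of the survivors in each cell certify an upper bound on the value. Section 4.1 shows how to use such a partition, and sections 4.2 and 4.3 construct one.

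### 4.1. How to use a partition

Both algorithms try every $P\in\{p_1,\dots,p_n\}$ as the largest surviving profit. Fix $P$, and let $N$ be the set of items of profit at most $P$.

Consider a partition of $N$ into cells, sets $R,R'\subseteq N$, and a number $\theta\ge0$. We say that $R'$ *imitates* $R$ *with tolerance* $\theta$ if every cell $Z$ satisfies

$$|R'\cap Z|=|R\cap Z|,\qquad w(R'\cap Z)\ge w(R\cap Z),\qquad p(R'\cap Z)\le p(R\cap Z)+\theta|Z|. \tag{3}$$

The partition *protects* $R$ *with loss* $D$ if, for all $R'$ and $\theta$, condition (3) implies $f(R')\le f(R)+D+n\theta$.

**Lemma 4.3.** *Given a partition of $N$ into $s$ cells and an integer $h\ge1$, one can compute in time $O^*((nhV)^{O(s)})$ a list of affordable sets $R'$ with estimates $F(R')\ge f(R')$ such that the following holds. If the partition protects an affordable set $R\subseteq N$ with loss $D$, then some listed set has $F(R')\le f(R)+D+2P/h$.*

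*Proof.* Let $\theta=P/(nh)$ and $q_i=\lfloor p_i/\theta\rfloor\le nh$. The *signature* of a subset $X$ of a cell is $(|X|,q(X),a(X))$ if $A\le B$, and $(|X|,q(X),w(X))$ otherwise. The last entry is at most $nV$, so there are $O(n^4hV)$ signatures.

For each cell and each signature that occurs in it, the usual dynamic program over the items finds a representative subset. We choose it of maximum weight if $A\le B$, and of maximum cost otherwise. We form all unions of one representative per cell, and list the affordable ones.

For a listed set put $F(R')=\theta\,(f_q(R')+n)$, where $f_q$ is the value under the profits $q_i$. Dynamic programming over these profits computes $f_q(R')$, and we have $f(R')\le F(R')\le f(R')+n\theta$.

Now let $R'$ be the union of the representatives for the signatures of the sets $R\cap Z$. In every cell, $R'$ has the same cardinality and $q$-sum as $R$, and at least the same weight and cost. So $R'$ is affordable and imitates $R$ with tolerance $\theta$. Therefore $F(R')\le f(R)+D+2n\theta$. ∎

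Our algorithms apply Lemma 4.3 for every $P$ and every partition in a certain family. They return the listed set with the smallest estimate, or $[n]$ if all lists are empty.

The two families are based on the following notions. For an integer $K\ge1$, the *classes* are the sets

$$N_k=\{i\in N:(k-1)P/K<p_i\le kP/K\},\qquad k=1,\dots,K.$$

The *profile* of $J\subseteq N$ is the vector $(|J\cap N_k|)_{k=1}^K$. The profiles of the subsets of $R$ are exactly the integer points of the box $Q_R=\prod_k[0,|R\cap N_k|]$. Every cell will lie within one class, so that (3) implies $Q_{R'}=Q_R$.

### 4.2. How to handle arbitrary profits

We bound the follower's profit separately for every profile, and then show that constantly many of these bounds suffice. Lagrangian bounds on the follower are also used in [5, 16], and disjunctions over the number of items per class appear in Bienstock and McClosky [2].

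A *price vector* $\pi=(\lambda,\mu_1,\dots,\mu_K)$ has the following entries.

- The number $\lambda$ is $0$, or $p(N)$, or a positive ratio $(p_i-p_j)/(w_i-w_j)$ with $i,j\in N$.
- Each $\mu_k$ equals $p_i-\lambda w_i$ for some $i\in N$.

There are at most $(n^2+2)n^K$ price vectors. For $i\in N_k$ let $\rho_i(\pi)=p_i-\lambda w_i-\mu_k$, and define

$$H_\pi(R,z)=\lambda B+\sum_{k=1}^K\mu_kz_k+\sum_{i\in R}\max\{0,\rho_i(\pi)\}.$$

If $J\subseteq R$ has profile $z$ and $w(J)\le B$, then

$$p(J)=\lambda w(J)+\sum_k\mu_kz_k+\sum_{i\in J}\rho_i(\pi)\le H_\pi(R,z). \tag{4}$$

The next lemma uses the exchange argument that Ravi and Goemans [14] apply to spanning trees.

**Lemma 4.4.** *For every $R\subseteq N$ and every integer point $z\in Q_R$, some price vector $\pi$ satisfies $H_\pi(R,z)\le f(R)+P/K$.*

*Proof.* For a real $\lambda\ge0$, call a set *$\lambda$-best* if it maximizes $p(J)-\lambda w(J)$ over the sets $J\subseteq R$ of profile $z$. These are the sets that take from each $R\cap N_k$ some $z_k$ items with the largest scores $p_i-\lambda w_i$.

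Let $J$ be $\lambda$-best. Let $\mu_k$ be the smallest score in $J\cap N_k$ if $z_k>0$, and the largest score in $N$ if $z_k=0$. Then $\rho_i\ge0$ on $J$ and $\rho_i\le0$ on $R\setminus J$, so that

$$H_\pi(R,z)=p(J)+\lambda\,(B-w(J)). \tag{5}$$

It remains to choose a permitted $\lambda$ and a set $J$.

If some $0$-best set has weight at most $B$, then (5) with $\lambda=0$ is at most $f(R)$. If some $p(N)$-best set has weight at least $B+1$, then (5) with $\lambda=p(N)$ is at most $0$. Suppose that neither case occurs.

For a fixed set, the values of $\lambda$ for which it is $\lambda$-best form a closed set. Hence there is a smallest $\lambda$ for which some $\lambda$-best set has weight at most $B$, and this $\lambda$ is positive. Approaching $\lambda$ from below shows that another $\lambda$-best set has weight above $B$.

One can pass between any two $\lambda$-best sets by repeatedly exchanging two items of the same class and score. Along the way there are $\lambda$-best sets $J_0$ and $J=(J_0\setminus\{j\})\cup\{i\}$ with $w(J_0)\le B<w(J)$, where $i$ and $j$ have the same class and score. Thus $\lambda=(p_i-p_j)/(w_i-w_j)$ is permitted, and (5) gives

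$$H_\pi(R,z)\le p(J)\le p(J_0)+P/K\le f(R)+P/K.\qquad∎$$

Let $T=2^K$. A tuple $(\pi_1,\dots,\pi_T)$ of price vectors *induces* a partition of $N$: two items share a cell if they have the same class and the same set $\{t:\rho_i(\pi_t)>0\}$.

**Lemma 4.5.** *Every induced partition has at most $K4^K$ cells. Every set $R\subseteq N$ is protected with loss $P/K$ by some induced partition.*

*Proof.* View an item $i\in N_k$ as the point $(w_i,p_i)$ in the plane. The condition $\rho_i(\pi_t)>0$ says that this point lies strictly above the line $p=\lambda w+\mu_k$ given by $\pi_t$. A small downward shift moves the point off all $T$ lines and changes none of these conditions. The lines cut the plane into at most $1+T(T+1)/2\le4^K$ regions, which proves the first statement.

Now fix $R$. Since $H_\pi(R,z)$ is affine in $z$, each of the sets

$$S_\pi=\{z\in Q_R: H_\pi(R,z)>f(R)+P/K\}$$

is convex. By Lemma 4.4 they have no common integer point. By Theorem 2.1 there are $\pi_1,\dots,\pi_T$, possibly with repetitions, such that $S_{\pi_1},\dots,S_{\pi_T}$ have no common integer point. We take the partition induced by this tuple.

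Let $R'$ imitate $R$ with tolerance $\theta$, and consider one vector $\pi_t=(\lambda,\mu)$. The items with $\rho_i(\pi_t)>0$ form a union of cells. Such a cell $Z\subseteq N_k$ contributes

$$p(R'\cap Z)-\lambda\,w(R'\cap Z)-\mu_k|R'\cap Z|$$

to $H_{\pi_t}(R',z)$, and the other cells contribute nothing. As $\lambda\ge0$, condition (3) yields $H_{\pi_t}(R',z)\le H_{\pi_t}(R,z)+n\theta$ for all $z$.

Finally, let $J\subseteq R'$ with $w(J)\le B$. Its profile $z$ is an integer point of $Q_R$, so $z\notin S_{\pi_t}$ for some $t$. By (4),

$$p(J)\le H_{\pi_t}(R',z)\le H_{\pi_t}(R,z)+n\theta\le f(R)+P/K+n\theta.\qquad∎$$

*Proof of Theorem 4.1.* Choose $K=\lceil2/\varepsilon\rceil$ and $h=\lceil4/\varepsilon\rceil$, and use the family of all induced partitions. For each $P$ there are at most $((n^2+2)n^K)^{2^K}$ of them, and each is processed in time $O^*((nhV)^{O(K4^K)})$. This gives the stated running time.

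For an affordable set $R$, consider the trial $P=\operatorname{top}(R)$. By Lemmas 4.3 and 4.5, some listed set has an estimate of at most $f(R)+P/K+2P/h\le f(R)+\varepsilon P$. The value of the returned set is at most the smallest estimate. ∎

### 4.3. How to handle equal profits and weights

For DNeg it suffices to control the neighborhoods of two profiles. The walk in the following proof is a one-dimensional proximity argument in the style of Eisenbrand and Weismantel [8].

Sort $N$ by weight, breaking ties in a fixed way. An *interval partition* is a partition of $N$ whose cells are intervals of this order.

**Lemma 4.6.** *Suppose that $p_i=w_i$ for all $i$. Let $L\ge1$ be an integer, and let $R\subseteq N$ satisfy $B-f(R)\ge4P/L$. Then some interval partition with at most $9L^3$ cells protects $R$ with loss $0$.*

*Proof.* If $w(R)\le B$, then $f(R)=p(R)$ and a single cell works. So assume $w(R)>B$, and use $K=L^2$ classes. In this proof a profile is an integer point of $Q_R$.

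*Light and heavy profiles.* A subset of $R$ that fits into the knapsack and one that does not differ in weight by more than $4P/L$. An exchange within a class changes the weight by at most $P/L^2$. Hence the subsets of $R$ with a given profile either all fit or all fail to fit. We call the profile *light* or *heavy* accordingly. Every profile below a light profile is light.

Call $v\in\mathbb Z^K$ *neutral* if $\|v\|_1\le L$ and $|\sum_kv_k\,kP/K|\le3P/L$. Suppose that $v$ is neutral and that $z$ and $z+v$ are profiles. Adding or removing $\|v\|_1$ items turns a subset of $R$ with profile $z$ into one with profile $z+v$. This changes the weight by at most $3P/L+LP/K=4P/L$. So $z$ and $z+v$ are both light or both heavy.

Let $u(z)$ and $\ell(z)$ be the largest and the smallest weight of a subset of $R$ with profile $z$. Both functions are nondecreasing. Moreover, $u$ is a sum of concave functions of the single coordinates, and $\ell$ is a sum of convex ones. Let $z^-$ maximize $u$ over the light profiles, and let $z^+$ minimize $\ell$ over the heavy profiles. Then $u(z^-)=f(R)$ and $\ell(z^+)>B$.

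*The walk.* Let $y\in\{z^-,z^+\}$, and let $z$ be any profile. We claim that one of the following holds.

(i) Some profile $z^\circ$ with $\|z^\circ-y\|_1\le L$ is light with $z\le z^\circ$, or heavy with $z\ge z^\circ$.

(ii) There is a neutral $v\ne0$ with every $v_k$ between $0$ and $z_k-y_k$.

Walk from $y$ towards $z$ in unit steps. At a light profile, increase a coordinate that is smaller than in $z$. At a heavy profile, decrease a coordinate that is larger than in $z$. If no step is available before $L$ steps are done, then (i) holds.

Otherwise let $g=u$ if $y=z^-$, and $g=\ell$ if $y=z^+$. In both cases $g\le g(y)$ on light profiles and $g\ge g(y)$ on heavy profiles. A step changes $g$ by at most $P$, so $g$ stays in $[g(y)-P,g(y)+P]$. Thus two of the first $L+1$ profiles have $g$-values at distance at most $2P/L$. Let $v$ be the later one minus the earlier one. A step in coordinate $k$ changes $g$ by the weight of an item of class $k$, which is within $P/K$ of $kP/K$. Therefore $|\sum_kv_k\,kP/K|\le2P/L+LP/K=3P/L$, and (ii) holds.

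*The partition.* In each set $R\cap N_k$ we mark two groups of items:

- those whose rank from the top lies in $(z^-_k-L,\,z^-_k+L]$;
- those whose rank from the bottom lies in $(z^+_k-L,\,z^+_k+L]$.

Cut the sorted list $N$ at the class boundaries and on both sides of every marked item. This produces at most $K(8L+1)\le9L^3$ cells.

Let $R'$ imitate $R$ with tolerance $\theta$, and define $u',\ell'$ from $R'$ as above. The words light and heavy continue to refer to $R$. By (3), every marked item belongs to $R'$ and has the same ranks there as in $R$. So for all profiles $z$,

$$\begin{aligned}u'(z)-u'(z^-)&=u(z)-u(z^-)&&\text{if }\|z-z^-\|_1\le L,\\ \ell'(z)-\ell'(z^+)&=\ell(z)-\ell(z^+)&&\text{if }\|z-z^+\|_1\le L.\end{aligned} \tag{6}$$

The top $z^-_k$ items of $R\cap N_k$ and of $R'\cap N_k$ are the intersections of $R$ and $R'$ with the same union of cells. The same holds for the bottom $z^+_k$ items. Since $p=w$, condition (3) gives

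$$u'(z^-)\le f(R)+n\theta\qquad\text{and}\qquad\ell'(z^+)\ge\ell(z^+)>B. \tag{7}$$

*From local to global.* We show that $u'(z)\le u'(z^-)$ for every light $z$, by induction on $\|z-z^-\|_1$. Apply the claim with $y=z^-$. In case (i) the profile $z^\circ$ cannot be heavy, as $z$ is light. So $u'(z)\le u'(z^\circ)\le u'(z^-)$ by (6) and the choice of $z^-$. In case (ii) both $z-v$ and $z^-+v$ are light profiles. Concavity in each coordinate and (6) give

$$u'(z)-u'(z-v)\le u'(z^-+v)-u'(z^-)\le0,$$

and the induction hypothesis applies to $z-v$.

In the same way, $\ell'(z)\ge\ell'(z^+)$ for every heavy $z$. Here we apply the claim with $y=z^+$. In case (i) the profile $z^\circ$ is heavy, and $\ell'(z)\ge\ell'(z^\circ)\ge\ell'(z^+)$. In case (ii) both $z-v$ and $z^++v$ are heavy, and convexity gives $\ell'(z)-\ell'(z-v)\ge\ell'(z^++v)-\ell'(z^+)\ge0$.

By (7), a subset of $R'$ with a heavy profile does not fit, and a subset with a light profile has profit at most $f(R)+n\theta$. ∎

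*Proof of Theorem 4.2.* Choose $L=\lceil4/\delta\rceil$ and $h=\lceil2/\eta\rceil$. Use all interval partitions with at most $9L^3$ cells; there are at most $n^{9L^3}$ of them. The running time follows from Lemma 4.3.

If $B-\mathrm{OPT}<\delta p^*$, then every affordable set has error below $\delta p^*$, because no value exceeds $B$. Otherwise take $P=p^*$ and an optimal set $R$ with $\operatorname{top}(R)=p^*$. Lemma 4.6 applies, and Lemma 4.3 bounds the error by $2P/h\le\eta p^*$. ∎

**Corollary 4.7.** *Fix $0<\delta,\varepsilon\le1$.*

(a) *If $B$ is encoded in unary, the instances of DNeg with $B-\mathrm{OPT}\ge\delta p^*$ can be solved exactly in polynomial time.*

(b) *For KI under binary encodings and $0<\eta\le1$, a move of cost at most $(1+\eta)A$ and value at most $\mathrm{OPT}+\varepsilon p^*$ can be found in time polynomial in the input length and $1/\eta$.*

*Proof.* For (a), use Theorem 4.2 with $\eta=1/(B+1)$, so that the error is below $1$.

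For (b), Theorem 4.1 applies directly if $A=0$. Otherwise apply it with costs $\lfloor a_in/(\eta A)\rfloor$ and budget $\lfloor n/\eta\rfloor$. Every affordable set stays affordable, which gives the bound on the value. A move within the new budget has original cost at most $(\eta A/n)(n/\eta+n)=(1+\eta)A$. ∎

## 5. Approximation under binary encodings

In the instances of section 3.1, the leader can keep only about a $1/k$-fraction of the follower's knapsack empty. We now show that DNeg becomes much easier when this fraction is a constant.

**Theorem 5.1.** *Let $0<\delta,\eta<1$. For an instance of DNeg in binary encoding, one can compute in time $O^*\big((n+1)^{2/\delta}(\delta\eta)^{-O(1)}\big)$ an affordable set whose value is at most $(1+\eta)\mathrm{OPT}$ whenever $\mathrm{OPT}\le(1-\delta)B$.*

**Corollary 5.2.** *Problem DNeg has a PTAS with running time $O^*\big((n+1)^{2/\varepsilon}\varepsilon^{-O(1)}\big)$.*

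For the corollary, take $\delta=\eta=\varepsilon/(1+\varepsilon)$. If $\mathrm{OPT}>(1-\delta)B$, then every affordable set has value at most $B<(1+\varepsilon)\mathrm{OPT}$.

To prove the theorem, put $\Delta=\lceil\delta B\rceil$. An item is *large* if $w_i\ge\Delta$, and *small* otherwise.

### 5.1. How to handle the large items

A set $J$ *covers* an integer $g$ if $w(J)\le g<w(J)+\Delta$. For a set $X$ of large items, let $G(X)$ consist of the integers in $[0,B]$ that are covered by subsets of $X$. Then

$$\max G(X)=\min\{B,\ f(X)+\Delta-1\}, \tag{8}$$

and for a large item $i\notin X$,

$$G(X\cup\{i\})=G(X)\cup\big((G(X)+w_i)\cap[0,B]\big). \tag{9}$$

The set $G(X)$ consists of $O(1/\delta)$ intervals, since all but the last contain at least $\Delta$ integers. So (9) computes it in time polynomial in the input length and $1/\delta$.

The next proof keeps two extreme sums per block, a device from the subset sum FPTAS of Kellerer et al. [12]. The additional observation is that each of these sums needs only one new item.

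**Lemma 5.3.** *Every set $X$ of large items has a subset $C$ with $|C|\le2/\delta$ and $G(C)=G(X)$.*

*Proof.* Start with $C=\emptyset$; then $G(C)$ and $G(X)$ agree below $\Delta$. For $t=1,\dots,\lfloor B/\Delta\rfloor$, suppose that they agree below $t\Delta$. We add at most two items to $C$ so that they agree below $(t+1)\Delta$.

Call $J\subseteq X$ *close* if $|J\setminus C|\le1$. Every $g\in G(X)$ with $t\Delta\le g<(t+1)\Delta$ is covered by a close set. Indeed, suppose that $g$ is covered by a subset of $X$ containing some item $i\notin C$. Then $g-w_i$ lies in $G(X)$ and below $t\Delta$. So it is covered by some $J'\subseteq C$, and the close set $J'\cup\{i\}$ covers $g$.

Let $J_1$ be a heaviest close set of weight at most $t\Delta$. Let $J_2$ be a lightest close set of weight above $t\Delta$, if there is one. Suppose that a close set $J$ covers $g\in[t\Delta,(t+1)\Delta)$. Then $J_1$ covers $g$ if $w(J)\le t\Delta$, and $J_2$ covers $g$ otherwise. Hence it suffices to add the items of $J_1$ and $J_2$ to $C$, and at most two of them are new. In the end $|C|\le2\lfloor B/\Delta\rfloor\le2/\delta$. ∎

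Let $\overline C$ be the set of all large items $i$ with $G(C\cup\{i\})=G(C)$. Adding these items one at a time and using (9), we obtain $G(\overline C)=G(C)$. For $X$ and $C$ as in Lemma 5.3, monotonicity of $G$ gives $X\subseteq\overline C$.

### 5.2. How to handle the small items

As in [4], the small items lead to a minimum knapsack problem. For every set $C$ of at most $2/\delta$ large items with $B\notin G(C)$, the algorithm does the following.

- Compute $\overline C$, and read off $f(\overline C)=\max G(C)-\Delta+1$ from (8).
- Consider the sets $S$ of small items with $a(S)\ge a([n])-A-a(\overline C)$. If there is none, skip $C$. Otherwise find one whose weight is within a factor $1+\eta$ of the minimum.
- Record the affordable set $\overline C\cup S$ with the estimate $f(\overline C)+w(S)\ge f(\overline C\cup S)$.

The algorithm returns the recorded set with the smallest estimate, or $[n]$ if nothing was recorded. There are at most $(n+1)^{2/\delta}$ sets $C$, which gives the running time.

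Suppose that $\mathrm{OPT}\le(1-\delta)B$. By integrality, $\mathrm{OPT}\le B-\Delta$. Let $X^*$ and $S^*$ be the large and the small items of an optimal set. Start from a best packing of $X^*$, and add the items of $S^*$ one by one. Every packing reached in this way weighs at most $\mathrm{OPT}\le B-\Delta$, so the next small item always fits. Hence

$$f(X^*)+w(S^*)\le\mathrm{OPT}.$$

Let $C\subseteq X^*$ be given by Lemma 5.3. By (8) we have $B\notin G(C)$ and $f(\overline C)=f(X^*)$. Since $X^*\subseteq\overline C$, the set $S^*$ is feasible for the minimum knapsack problem belonging to $C$. The estimate recorded for $C$ is therefore at most $f(X^*)+(1+\eta)w(S^*)\le(1+\eta)\mathrm{OPT}$. This proves Theorem 5.1.

## 6. Conclusions

Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the infimum of the constants $c$ for which knapsack interdiction can be approximated in polynomial time with error $cp^*$. It is $0$ if the budget or the capacity is encoded in unary, and it is $1$ under binary encodings. For equal profits and weights we have also obtained, under binary encodings, a faster PTAS, and an FPTAS for instances with $\mathrm{OPT}\le(1-\delta)B$ for fixed $\delta>0$.

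For arbitrary profits, Doignon's theorem makes our exponent exponential in $1/\varepsilon$. We leave open whether it can be made polynomial in $1/\varepsilon$, as it is for DNeg.

## References

[1] D.E. Bell (1977), *A theorem concerning the integer lattice*, Stud. Appl. Math., 56, pp. 187–188.

[2] D. Bienstock and B. McClosky (2012), *Tightening simple mixed-integer sets with guaranteed bounds*, Math. Program., 133, pp. 337–363.

[3] M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese (2021), *Additive approximation schemes for load balancing problems*, in Proceedings of ICALP 2021.

[4] A. Caprara, M. Carvalho, A. Lodi, and G.J. Woeginger (2014), *A study on the computational complexity of the bilevel knapsack problem*, SIAM J. Optim., 24, pp. 823–838.

[5] L. Chen, X. Wu, and G. Zhang (2022), *Approximation algorithms for interdiction problem with packing constraints*, in Proceedings of ICALP 2022; arXiv:2204.11106.

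[6] S. DeNegre (2011), *Interdiction and Discrete Bilevel Linear Programming*, Ph.D. dissertation, Lehigh University.

[7] J.-P. Doignon (1973), *Convexity in cristallographical lattices*, J. Geom., 3, pp. 71–85.

[8] F. Eisenbrand and R. Weismantel (2018), *Proximity results and faster algorithms for integer programming using the Steinitz lemma*, in Proceedings of SODA 2018, pp. 808–816.

[9] M.R. Garey and D.S. Johnson (1979), *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, San Francisco.

[10] C. Grüne and L. Wulf (2025), *The complexity of blocking all solutions*, arXiv:2502.05348.

[11] R.G. Jeroslow (1985), *The polynomial hierarchy and a simple model for competitive analysis*, Math. Programming, 32, pp. 146–164.

[12] H. Kellerer, R. Mansini, U. Pferschy, and M.G. Speranza (2003), *An efficient fully polynomial approximation scheme for the subset-sum problem*, J. Comput. System Sci., 66, pp. 349–370.

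[13] K. Pruhs and G.J. Woeginger (2007), *Approximation schemes for a class of subset selection problems*, Theoret. Comput. Sci., 382, pp. 151–156.

[14] R. Ravi and M.X. Goemans (1996), *The constrained minimum spanning tree problem*, in Proceedings of SWAT 1996, Lecture Notes in Comput. Sci. 1097, Springer, pp. 66–75.

[15] H.E. Scarf (1977), *An observation on the structure of production sets with indivisibilities*, Proc. Natl. Acad. Sci. USA, 74, pp. 3637–3641.

[16] N. Weninger (2026), *A simple $(2+\epsilon)$-approximation for knapsack interdiction*, arXiv:2604.21877.
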